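# The width threshold for computing the Bayesian marginal likelihood of reduced rank regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reduced rank regression with $M$ inputs, $N$ outputs and $H$ linear hidden units is a singular model whose marginal likelihood is known asymptotically. We ask when the marginal likelihood of a given sample can be computed. For standard Gaussian noise and prior, the answer changes at $H=M$. If $H>M$, then for every $N$ and every sample, a randomized algorithm approximates the marginal likelihood and the posterior mean, and samples the posterior. Its running time is polynomial in the dimensions, the length and norms of the data, and the inverse accuracy. If $N$, $H$ and $M-H$ are all at least $(M+N)^\epsilon$ for a fixed $\epsilon>0$, these tasks are NP-hard in the worst case, for data of polynomial norm. This remains true when $H\ge N$, where finding the posterior mode is a convex problem.

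## 1 Introduction

Reduced rank regression is the model $y=BAx+\text{(noise)}$, where $A$ is an $H\times M$ matrix and $B$ is an $N\times H$ matrix. Aoyagi and Watanabe [1] resolved its singularities and found the coefficient $\lambda$ in the expansion $\lambda\log n+O(\log\log n)$ of its average free energy. One of their stated purposes was to put the Monte Carlo computation of marginal likelihoods on a mathematical basis. This leaves open whether any method can compute them reliably in high dimension.

Let the columns of $X\in\mathbb Q^{M\times n}$ and $Y\in\mathbb Q^{N\times n}$ be the training samples. Let the noise and the entries of $w=(A,B)$ be independent standard Gaussian variables. Up to a known factor, the marginal likelihood is

$$Z(X,Y)=E_w\exp\left(-\tfrac12\|Y-BAX\|^2\right),$$

where $\|\cdot\|$ is the Frobenius norm. The free energy is $F(X,Y)=-\log Z(X,Y)$.

The formula of [1] has been used for model selection [2], and extended and explained geometrically [3, 4]. These are results for $n\to\infty$ in a fixed model. For finite samples, exact formulas are known for noiseless networks with one output [5], and for the variational approximation of fully observed matrix factorization [6]. Moitra and Risteski [7] sample symmetric factorization posteriors near a manifold of optima, when the noise is small and the measurements are well behaved. Sampling results for wide networks are given in [8]. Low-rank approximation with entrywise weights is NP-hard [9], but least squares for reduced rank regression is solved by one singular value decomposition.

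In this paper, we show that the boundary between tractable and intractable Bayesian estimation lies at $H=M$, up to an arbitrarily small power of the dimension, as long as $N$ and $H$ are not too small.

For $H>M$, we approximate $Z$ by an iterated integral in which both integrands are log-concave. Log-concavity of the outer integrand comes from the (B)-theorem of convex geometry [10]. The algorithm is polynomial for data of polynomial norm, and it covers models that are far from regular.

For $H<M$, the surplus inputs can push the posterior onto a singular stratum on which $B$ has low rank. The quadratic exponents of [1] then impose a rank constraint that the architecture need not have. We encode a satisfiability problem in this constraint.

Several ideas are borrowed. The (B)-theorem was applied to Gaussian scale mixtures in [11]. Mixtures of log-concave laws were used to sample neural networks in [12]. Trading a matrix integral for an eigenvalue integral of another size is a familiar duality in random matrix theory. Kazhdan's property (T) was applied to subspaces in [13].

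## 2 Log-concavity and spectral gaps

In this section, we state four known theorems and derive the forms that we need. As is customary for sampling algorithms, we use real arithmetic and do not track rounding.

**Theorem A** [Cordero-Erausquin, Fradelizi & Maurey [10]]
*Let $y$ have a density equal to a log-concave function times the standard Gaussian density. If $f$ is a polynomial with $E\nabla f(y)=0$, then $\operatorname{Var}f(y)\le\frac12E|\nabla f(y)|^2$.*

The next lemma is their (B)-theorem in functional form, with their argument.

**Lemma 1** *Let $\varphi$ be even, log-concave and integrable, with positive integral. Then*
$$t\mapsto\int\varphi(x)\exp\Big(-\tfrac12\sum_ie^{t_i}x_i^2\Big)dx$$
*is log-concave. The same holds if the sum runs over only some of the coordinates.*

Proof.
Normalize the integrand and put $y_i=e^{t_i/2}x_i$. The second derivative of the logarithm in a direction $b$ is $\operatorname{Var}f-\frac12E|\nabla f|^2$, where $f=\frac12\sum b_iy_i^2$. Evenness gives $E\nabla f=0$, so Theorem A applies. For the last assertion, let the other $t_i$ tend to $-\infty$. Q.E.D.

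**Theorem B** [Lovász & Vempala [14]]
*Consider a log-concave probability density on $\mathbb R^D$ whose covariance has its eigenvalues in $[1/L,L]$. Start the Metropolis ball walk, with a suitable inverse polynomial step size, from a density at most three times this one. After $\operatorname{poly}(D,L,1/\delta)$ steps, its total variation distance from the target is at most $\delta$.*

We call a log-concave function $f$ *$L$-regular at $x_0$*, where $L\ge1$, if

$$f(x)\ge e^{-L}\ \text{ for }|x-x_0|\le 1/L,\qquad f(x)\le e^{L-|x-x_0|/L}\ \text{ for all }x.$$

**Lemma 2** *Let $f$ on $\mathbb R^D$ be $L$-regular at a known point $x_0$. Assume that $f(x)$ can be estimated within a factor $1\pm\zeta$, with probability $1-\zeta$, in time $\operatorname{poly}(D,L,|x-x_0|,1/\zeta)$. Then, in time $\operatorname{poly}(D,L,1/\delta)$, we can estimate $\int f$ within a factor $1\pm\delta$ with probability $1-\delta$. We can also sample $f/\int f$ within total variation $\delta$.*

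Proof.
Let $x$ have density $f/\int f$. Since $\int f\ge e^{-\operatorname{poly}}$, the tail bound gives $E|x-x_0|^2\le\operatorname{poly}$.

For a lower bound on the covariance, take a unit vector $v$ and put
$$s=\frac1{4(L+D)},\qquad x^\pm=(1-s)x+s(x_0\pm v/L).$$
Log-concavity gives $f(x^\pm)\ge e^{-2Ls}f(x)$. Hence the density of $x^\pm$ is at most $e^{2Ls}(1-s)^{-D}\le2$ times that of $x$. Since $x^+-x^-=2sv/L$, we get $(2s/L)^2\le8\operatorname{Var}\langle v,x\rangle$. So Theorem B applies to regular functions.

Restrict $f$ to a ball of polynomial radius $R$ about $x_0$, which loses negligible mass. Put $f_b=fe^{-b|x-x_0|^2}$. The function $\log f$ is $4L^2$-Lipschitz on $|x-x_0|\le1/(2L)$, and $f\le e^{2L}f(x_0)$ everywhere. Therefore, for a polynomially large $b_0$, the function $f_{b_0}$ is close to $f(x_0)e^{-b_0|x-x_0|^2}$ in relative $L^1$ error. This Gaussian can be integrated and sampled directly.

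Decrease $b$ from $b_0$ to $0$ in steps of at most $R^{-2}$. Each $f_b$ is regular with a polynomial parameter, and consecutive functions have ratio in $[1,e]$. Thus each stage supplies a starting law for the next. The ratios of consecutive integrals are expectations of variables in $[1,e]$, which we estimate by averaging.

This procedure uses $f$ only through $f(x_0)$ and polynomially many acceptance ratios. Replacing exact values by estimates changes each acceptance probability by $O(\zeta)$. By coupling, an inverse polynomial $\zeta$ suffices. Q.E.D.

The other two theorems are used for hardness. Let $g_1,\dots,g_{12}$ be the matrices $I+E_{ij}$ and $I+zE_{ij}$, $i\ne j$, in $SL_3(\mathbb F_2[z])$. They are involutions, and they generate the group.

**Theorem C** [Kazhdan; see [15, Chapter 1]]
*There is a constant $C$ such that, in every orthogonal representation of $SL_3(\mathbb F_2[z])$, every vector $\xi$ lies within $C\max_i|g_i\xi-\xi|$ of an invariant vector.*

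**Theorem D** [Arora et al. [16], Feige [17]]
*There is $\eta_0>0$ such that any 3-CNF formula can be converted in polynomial time into one with three distinct variables per clause and five occurrences of each variable, as follows. A satisfiable formula stays satisfiable. For an unsatisfiable one, every assignment violates at least a fraction $\eta_0$ of the new clauses.*

## 3 The threshold for reduced rank regression models

We call $(M,N,H)$ the *shape* of the model, and put $\Lambda=M+N+H+\|X\|+\|Y\|$. Jensen's inequality and the $\chi^2$ tail bound give

$$Z\ge e^{-(\|Y\|^2+NH\|X\|^2)/2},\qquad P_{\rm post}(\|w\|^2>x)\le Z^{-1}2^{H(M+N)/2}e^{-x/4}.\tag{1}$$

For $0<\delta<1/4$, consider three tasks:

(a) estimate $Z$ within a factor $1\pm\delta$, with probability $1-\delta$;

(b) estimate the posterior mean of $BA$ within distance $\delta$, with probability $1-\delta$;

(c) sample the posterior within total variation $\delta$.

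We call an algorithm *efficient* if its running time is polynomial in the input length, $\Lambda$ and $1/\delta$.

**Main Theorem**

*(1) Let $H>M$. Then (a), (b) and (c) have efficient randomized algorithms, for all $N$, $X$ and $Y$.*

*(2) There are an absolute constant $C$ and a deterministic algorithm with the following property. It receives a 3-CNF formula of length $\ell\ge2$ and any shape with*
$$\min\{N,H,M-H\}\ge\ell^C.$$
*In time $\operatorname{poly}(M+N)$, it outputs matrices $X,Y^0,Y^1$ of norm at most $(M+N)^C$ and a number $F_0$ such that*
$$F(X,Y^1)-F(X,Y^0)\ \begin{cases}\le F_0-\ell&\text{if the formula is satisfiable,}\\ \ge F_0+\ell&\text{otherwise.}\end{cases}$$

*(3) Fix $\epsilon>0$ and a sequence of shapes with $\min\{N,H,M-H\}\ge(M+N)^\epsilon$. Assume that its $k$-th term is computable in time $\operatorname{poly}(k)$ and satisfies $k\le M+N\le\operatorname{poly}(k)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none of (a), (b), (c) has an efficient randomized algorithm on these shapes.*

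The proof needs four lemmas. Lemma 3 gives the algorithm, and Lemmas 4–6 give the reduction.

### 3.1 Two log-concave integrals

Assume that $H>M$ and that $S=XX^t$ is positive definite. Put

$$T=S^{-1},\quad \hat W=YX^tT,\quad a=\tfrac12(H-M-1)\ge0,\quad Q=A^tA,\quad\Omega=T+Q.$$

For an integer $p\ge M+H$, let $q=p+N-H$ and $k=\min\{p,q\}$. Define

$$\chi_p=e^{\operatorname{tr}\Omega/2}\det(I+\Omega/p)^{-p/2},\qquad Z_p=E_w\big[\chi_p\,e^{-\|Y-BAX\|^2/2}\big].$$

For an $M\times q$ matrix $G$ with columns $G_i$, and for $t\in\mathbb R^k$, define

$$\varphi(G)=\det(S-GG^t)^a\,e^{-\|\hat WG\|^2/2}\,\mathbf 1[GG^t\prec S],$$

$$\varphi_t(G)=\varphi(G)\exp\Big(-\frac p2\sum_{i\le k}e^{t_i}|G_i|^2\Big),\qquad J(t)=\int\varphi_t(G)\,dG.$$

Let $\Xi$ be a $q\times p$ standard Gaussian matrix. The logarithms $t_1>\dots>t_k$ of the nonzero eigenvalues of $\Xi\Xi^t$ have the density

$$\rho(t)\propto\prod_{i<j}(e^{t_i}-e^{t_j})\prod_i\exp\Big(\frac{|p-q|+1}2\,t_i-\frac{e^{t_i}}2\Big),$$

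with an explicit normalizing constant [18, Section 3.2].

**Lemma 3**

*(i) $Z_p=c\int\rho(t)J(t)\,dt$ for an explicit constant $c$. If $(t,G)$ has density proportional to $\rho(t)\varphi_t(G)$, then $(GG^t)^{-1}-T$ has the law of $Q$ under the posterior reweighted by $\chi_p$.*

*(ii) Both $G\mapsto\varphi_t(G)$ and $t\mapsto\rho(t)J(t)$ are log-concave.*

*(iii) $\chi_p\ge1$. Moreover $Z\le Z_p\le(1+\delta)Z$ once $p\ge\operatorname{poly}(\Lambda,\operatorname{tr}T,1/\delta)$.*

Proof.
(i) We have $\|Y-WX\|^2=\|Y-\hat WX\|^2+\operatorname{tr}(W-\hat W)S(W-\hat W)^t$. Given $A$, the rows of $BA$ are independent $N(0,Q)$ vectors, and $Q$ is a Wishart matrix. Integrating over $B$ gives

$$Z_p=c_0\int_{Q\succ0}(\det Q)^a(\det\Omega)^{-N/2}e^{-\operatorname{tr}(\hat W\Omega^{-1}\hat W^t)/2}\det(I+\Omega/p)^{-p/2}\,dQ,\tag{2}$$

where, with $\Gamma_M$ the multivariate gamma function,

$$c_0=\frac{e^{(\operatorname{tr}T-\|Y-\hat WX\|^2)/2}}{(\det S)^{N/2}\,2^{MH/2}\,\Gamma_M(H/2)}.$$

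The map $G\mapsto\Omega=(GG^t)^{-1}$ sends $dG$ to $\pi^{Mq/2}\Gamma_M(q/2)^{-1}(\det\Omega)^{-(q+M+1)/2}d\Omega$. The condition $GG^t\prec S$ becomes $Q\succ0$. Also,

$$\det(S-GG^t)=\frac{\det S\det Q}{\det\Omega},\qquad\det(I+pGG^t)=\frac{p^M\det(I+\Omega/p)}{\det\Omega}.$$

Since $-a-(q+M+1)/2+p/2=-N/2$, Equation (2) becomes

$$Z_p=c\int\varphi(G)\det(I+pGG^t)^{-p/2}dG,\qquad c=\frac{c_0\,\Gamma_M(q/2)\,p^{Mp/2}}{\pi^{Mq/2}(\det S)^a}.$$

Now $\det(I+pGG^t)^{-p/2}=E\exp(-\frac p2\|G\Xi\|^2)$. The function $\varphi$ is invariant under $G\mapsto GO$ for orthogonal $O$, so we may diagonalize $\Xi\Xi^t$. This gives the formula. The calculation is unchanged if a bounded function of $GG^t$ is inserted, which proves the statement about the law.

(ii) The map $G\mapsto GG^t$ is convex for the semidefinite order, and $\log\det$ is concave and increasing. Since $a\ge0$, the function $\varphi$ is log-concave, and hence so is $\varphi_t$. Since $\varphi$ is also even, Lemma 1 shows that $J$ is log-concave. Finally,
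$$\log(e^{t_i}-e^{t_j})=t_i+\log(1-e^{-(t_i-t_j)})$$
is concave on $t_i>t_j$, so $\rho$ is log-concave.

(iii) The inequality $0\le x-p\log(1+x/p)\le x^2/(2p)$ gives $1\le\chi_p\le\exp((\operatorname{tr}\Omega)^2/(4p))$.

Let $p\ge R\ge\max\{2\operatorname{tr}T,MH+2\}$. Under the prior, $x=\operatorname{tr}Q$ is a $\chi^2$ variable with $MH$ degrees of freedom. We have
$$\det(I+\Omega/p)^{-p/2}\le(1+x/p)^{-p/2}\le(1+x/R)^{-R/2}.$$
Therefore

$$E_w\big[\chi_p\mathbf 1_{\operatorname{tr}\Omega>R}\big]\le e^{\operatorname{tr}T/2}\int_{R/2}^\infty\frac{x^{MH/2-1}\,dx}{(1+x/R)^{R/2}}\le e^{\operatorname{tr}T/2}R^{MH/2}(2/3)^{(R-MH)/2}.$$

By (1), a polynomial $R$ makes this at most $\delta Z/2$. If $p\ge R^2/\delta$, the set $\operatorname{tr}\Omega\le R$ contributes at most $e^{\delta/4}Z$ to $Z_p$. Q.E.D.

### 3.2 A hard problem with a rank constraint

For an invertible $m\times m$ matrix $K$, and matrices $A$, $B$ of sizes $h\times m$ and $m\times h$, put

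$$\Psi(A,B)=\|I-BAK^{-1}\|^2+\|A-B^t\|^2.$$

Since $\operatorname{tr}(KBAK^{-1})=\langle A,B^t\rangle$, expanding the squares gives

$$\|I+K^t-BAK^{-1}\|^2+\|A\|^2+\|B\|^2=\Psi(A,B)+c_K,\qquad c_K=2\operatorname{tr}K+\|K\|^2.\tag{3}$$

We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

**Lemma 4** *There is an absolute rational constant $\eta>0$ with the following property. From a 3-CNF formula of length $\ell$, we can construct in polynomial time integers $r<m=\operatorname{poly}(\ell)$ and a rational $m\times m$ matrix $K$, with $\|K\|_{op},\|K^{-1}\|_{op}=O(1)$, such that:*

*(i) If the formula is satisfiable, some $r\times m$ matrix $A_0$, with all singular values in $[1,9]$, has $\Psi(A_0,A_0^t)\le m-r+1$.*

*(ii) If it is unsatisfiable, then for every $h$, every pair with $\sigma_{r+\lceil\eta m\rceil}(BA)\le1/m$ has $\Psi(A,B)\ge m-r+\eta m$.*

*We may require $m$ to exceed $2\ell$ and any given constant.*

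Proof.
*Construction.* Apply Theorem D, and take disjoint copies to make the number $v$ of variables large. Let $v'=5v/3$ be the number of clauses. Each clause meets at most 12 others. So we can divide the clauses into 13 classes, within each of which no two clauses share a variable.

Choose distinct irreducible polynomials $f_1,\dots,f_v\in\mathbb F_2[z]$ of degree $\lceil2\log_2v\rceil$. The projective planes over the fields $\mathbb F_2[z]/(f_\alpha)$ have a common size $\nu=\operatorname{poly}(v)$. The group $SL_3(\mathbb F_2[z])$ permutes the points of each plane. We regard each $g_i$ as a symmetric permutation matrix on $\mathbb R^{v\nu}$, with one block for each variable, and put $g_0=I$.

The action on each plane is doubly transitive. By the Chinese remainder theorem, the action on the product of two different planes is transitive. Hence the matrices commuting with all $g_i$ are spanned by the diagonal identity blocks and the all-ones blocks.

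We use a graph with 65 nodes. The nodes $\mathsf L_i,\mathsf R_i$ $(0\le i\le12)$ each carry the space $\mathbb R^{v\nu}$. Each class has three nodes $\mathsf C_1,\mathsf C_2,\mathsf C_3$, each carrying one block $\mathbb R^\nu$ for every clause in the class. The edges and their matrices $\mathcal X_{ab}=\mathcal X_{ba}^t$ are as follows.

- The edges $\mathsf L_0\mathsf R_i$ and $\mathsf L_i\mathsf R_0$ carry $I$. The edge $\mathsf L_i\mathsf R_i$ carries $g_i$.
- Within a class, the edges $\mathsf C_i\mathsf C_j$, $i\ne j$, carry $I$.
- On $\mathsf L_0\mathsf C_i$, the block of the variable $x_\alpha$ and a clause is $I_\nu$ if the $i$-th literal of that clause is $\neg x_\alpha$. It is zero otherwise.
- On $\mathsf R_0\mathsf C_i$, the same rule holds with the literal $x_\alpha$.

All other $\mathcal X_{ab}$ vanish. The resulting symmetric matrix $\mathcal X$ has size $m=(26v+3v')\nu$, and $\|\mathcal X\|_{op}\le64$. Put $r=(13v+v')\nu$. Let $\Delta$ be multiplication by $a$ on the $a$-th node, and set

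$$V=(I+\mathcal X/128)^{1/2},\qquad K_0=V^{-1}\Delta V.$$

Let $K$ be a rational matrix with $\|K-K_0\|\le m^{-2}$.

*Proof of (i).* Fix a satisfying assignment. Define a block diagonal projection $\Pi$ as follows. At each $\mathsf L_i$ select the true variables, and at each $\mathsf R_i$ the false ones. At $\mathsf C_i$ select the clauses whose first true literal is the $i$-th.

Then $\Pi$ has rank $r$ and $\Pi\mathcal X\Pi=0$. So $V$ is isometric on the range of $\Pi$, and $P=V\Pi V$ is an orthogonal projection. The matrix $PK_0=V\Pi\Delta V$ is positive semidefinite, with $r$ nonzero eigenvalues, all in $[1,65]$. Write it as $A_0^tA_0$. Then
$$\Psi(A_0,A_0^t)=\|I-PK_0K^{-1}\|^2\le m-r+1.$$

*Proof of (ii).* Suppose that no $\eta$ works for all large $m$. Then there are unsatisfiable instances with $m\to\infty$, integers $j=o(m)$, and pairs with $W=BA$ such that
$$\sigma_{r+j}(W)\le1/m,\qquad\Psi(A,B)\le m-r+o(m).$$
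Write $U\approx U'$ for $\|U-U'\|^2=o(m)$. This relation is preserved under multiplication by matrices of bounded operator norm.

Let $P$ be the projection onto the first $r+j$ left singular vectors of $W$. Since $\|(I-P)W\|\le m^{-1/2}$,

$$\|I-WK^{-1}\|^2\ge\|P-PWK^{-1}\|^2+m-r-j-O(1).$$

Hence $W\approx PK_0$ and $A\approx B^t$. In particular, $\|A\|^2+\|B\|^2=\|A-B^t\|^2+2\operatorname{tr}W=O(m)$. So
$$W-W^t=B(A-B^t)-(A-B^t)^tB^t$$
has nuclear norm $o(m)$. The matrix $U=PK_0-K_0^tP$ has bounded operator norm, and $U\approx W-W^t$. Therefore $\|U\|^2=\langle U,W-W^t\rangle+o(m)=o(m)$.

Put $\Pi=V^{-1}PV^{-1}$. We have just shown that $\Pi\Delta\approx\Delta\Pi$. So $\Pi\approx\bigoplus\Pi_a$, where $\Pi_a$ are its diagonal blocks. From $\Pi V^2\Pi=\Pi$ and $\operatorname{tr}\Pi V^2=r+j$, we obtain

$$\Pi_a^2\approx\Pi_a,\qquad\Pi_a\mathcal X_{ab}\Pi_b\approx0,\qquad\sum_a\operatorname{tr}\Pi_a=r+o(m).\tag{4}$$

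Consider the 13 sums $\Sigma=\Pi_{\mathsf L_i}+g_i\Pi_{\mathsf R_i}g_i$ and the 13 sums $\Sigma=\Pi_{\mathsf C_1}+\Pi_{\mathsf C_2}+\Pi_{\mathsf C_3}$. By (4), each satisfies $\Sigma^2\approx\Sigma$, so that $\|I-\Sigma\|^2=\operatorname{tr}I-\operatorname{tr}\Sigma+o(m)$. The sizes of these 26 matrices add up to $r$. Summing over them and using (4) shows that every $\Sigma\approx I$.

Write $P_i=\Pi_{\mathsf L_i}$. The edges $\mathsf L_i\mathsf R_0$ and $\mathsf L_0\mathsf R_i$ now give $P_i(I-P_0)\approx0$ and $P_0g_i(I-P_i)\approx0$. Thus

$$P_0g_i(I-P_0)\approx P_0g_i(I-P_i)(I-P_0)\approx0.$$

Together with its transpose, this gives $P_0g_i\approx g_iP_0$.

Apply Theorem C to the conjugation action. It shows that $P_0$ is close, in the sense of $\approx$, to a matrix commuting with all $g_i$. Compress both matrices to the vectors whose sum on each block is zero. This removes the all-ones blocks. It changes $P_0$ negligibly, because the codimension is $v=o(m)$ and $P_0$ is bounded. Hence $P_0\approx\bigoplus x_\alpha I_\nu$ for bounded real numbers $x_\alpha$. Since $P_0^2\approx P_0$, we may round them to $x_\alpha\in\{0,1\}$.

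Regard $x$ as an assignment, and fix a class. Let $E_i$ project onto its clauses whose $i$-th literal is false. These clauses have disjoint variables, so

$$E_i\approx\mathcal X_{\mathsf C_i\mathsf L_0}\Pi_{\mathsf L_0}\mathcal X_{\mathsf L_0\mathsf C_i}+\mathcal X_{\mathsf C_i\mathsf R_0}\Pi_{\mathsf R_0}\mathcal X_{\mathsf R_0\mathsf C_i}.$$

By (4), $E_i\Pi_{\mathsf C_i}\approx0$. The projection $E=E_1E_2E_3$ onto the violated clauses therefore satisfies $E\approx E\sum_i\Pi_{\mathsf C_i}\approx0$. So $x$ violates only $o(v)$ clauses, contrary to Theorem D. Q.E.D.

### 3.3 The singularity imposes the rank constraint

**Lemma 5** *Let $K,m,r$ be as in Lemma 4, and let $d\ge2m$. Let $(M',N',H')$ be a shape with entries at most $d$, of one of two types:*

*(I) $H'=r$, $N'\ge m$ and $M'=m$;*

*(II) $H'>r$, $N'=m$ and $M'=m+M_2$, where $M_2=m+H'-2r$.*

*In time $\operatorname{poly}(d)$, we can construct data $X',Y'$ of norm $d^{O(1)}$ and a number $F_0$ with the following property. The difference $F(X',Y')-F(X',0)$ is at most $F_0-m$ if the formula is satisfiable, and at least $F_0+m$ otherwise.*

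Proof.
We treat type (II) first. An integer $1\le\gamma\le d$ and a number $0<\varepsilon\le d^{-14}$ will be chosen at the end. The constants in $O(\cdot)$ do not depend on them. Put

$$X'=\begin{pmatrix}K^{-1}/\gamma&0\\0&I_{M_2}/\varepsilon\end{pmatrix},\qquad Y'=\big(\gamma(I+K^t)\ \ \ 0\big).$$

Integrating out the last $M_2$ columns of $A$ gives the factor $\det(I+BB^t/\varepsilon^2)^{-M_2/2}$. Given $B$, the law of $BA$ depends only on $BB^t$. If $H'>m$, the Wishart density therefore lets us use $m$ hidden units, at the price of a factor proportional to $\det(BB^t)^{(H'-m)/2}$.

Let $h=\min\{m,H'\}$ and $\beta_i=\sigma_i(B)$. Up to a constant common to the outputs $Y'$ and $0$, we obtain

$$Z(X',Y')\propto\int e^{-\Phi/2}\,\omega(B)\,dA\,dB,\qquad\omega(B)=\prod_{i\le h}\beta_i^{H'-h}(\beta_i^2+\varepsilon^2)^{-M_2/2},\tag{5}$$

where $A$ is $h\times m$ and $B$ is $m\times h$. By (3),

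$$\Phi=\|\gamma(I+K^t)-BAK^{-1}/\gamma\|^2+\|A\|^2+\|B\|^2=\gamma^2\big(\Psi(A/\gamma,B/\gamma)+c_K\big).$$

Put $\Phi_0=\gamma^2(m-r+c_K)=O(\gamma^2m)$ and $\mathcal V=\varepsilon^{-(h-r)^2}$.

*Three estimates for $\omega$.* In singular value coordinates, $dB$ equals
$$e^{O(m^2\log m)}\prod_{i<i'}(\beta_i^2-\beta_{i'}^2)\prod_i\beta_i^{m-h}\,d\beta$$
times the uniform probability measures for the singular vectors. Replace each $\beta_i^2-\beta_{i'}^2$ by its upper bound $\beta_i^2$. The factor of $\omega\,dB$ belonging to $\beta_i$ becomes

$$\beta_i^{2(r-i)}\Big(\frac{\beta_i^2}{\beta_i^2+\varepsilon^2}\Big)^{M_2/2}d\beta_i.\tag{6}$$

For $i=r+l>r$ we have $l\le M_2/2$, so (6) is at most $(\beta_i^2+\varepsilon^2)^{-l}d\beta_i$. Its integral is at most $2\varepsilon^{1-2l}$. Its integral over $\beta_i\ge m^{-2}$ is at most $m^{4l}$. Since $\sum_{l\le j}(2l-1)=j^2$, for each fixed $\xi>0$ we get

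$$\int e^{-\xi\|w\|^2/2}\omega\,dw\le d^{O(m^2)}\mathcal V,\qquad\int_{\beta_{r+j}\ge m^{-2}}e^{-\|w\|^2/2}\omega\,dw\le d^{O(m^2)}\mathcal V\varepsilon^{j^2}.\tag{7}$$

The second domain is empty if $r+j>h$.

Next let $w_*=(A_*,B_*)$, where $B_*$ has rank $r$ and nonzero singular values in $[1,d^2]$. Then

$$\int_{\|w-w_*\|\le d^{-10}}\omega\,dw\ge d^{-O(m^2)}\mathcal V.\tag{8}$$

To see this, keep $A$ and the singular vectors of $B$ within $d^{-14}$ of those of $w_*$, which costs a factor $d^{-O(m^2)}$. Restrict the singular values to

$$\beta_i\in\sigma_i(B_*)+d^{-14}\big(2(r-i)+[0,1]\big)\quad(i\le r),\qquad\beta_i\in\varepsilon\big(d+2(h-i)+[0,1]\big)\quad(i>r).$$

There, $\beta_i^2-\beta_{i'}^2\ge d^{-O(1)}\beta_i^2$ for $i<i'$, and the second factor in (6) is at least $1/2$. Integrating (6) gives (8).

*Comparison of the free energies.* For the output $0$, apply (7), and apply (8) with $A_*=0$ and all nonzero singular values of $B_*$ equal to 1. The corresponding integral lies between $d^{-O(m^2)}\mathcal V$ and $d^{O(m^2)}\mathcal V$.

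Suppose the formula is satisfiable. Apply (8) at $w_*=\gamma(A_0,A_0^t)$, with zero hidden units appended. On that ball, $\Phi\le\Phi_0+\gamma^2+1$. Hence

$$F(X',Y')-F(X',0)\le\Phi_0/2+\gamma^2+O(m^2\log d).\tag{9}$$

Suppose it is unsatisfiable, and put $j=\lceil\eta m\rceil$. Where $\Phi\ge\Phi_0+\eta\gamma^2m$, a small constant $\xi>0$ satisfies
$$\Phi\ge(1-\xi)\Phi+\xi\|w\|^2\ge\Phi_0+\tfrac34\eta\gamma^2m+\xi\|w\|^2.$$
Elsewhere, $\|A\|=O(\gamma\sqrt m)$, and Lemma 4 gives $\sigma_{r+j}(BA)>\gamma^2/m$. Thus $\beta_{r+j}\ge m^{-2}$. By (7), the integral (5) is at most

$$d^{O(m^2)}\mathcal V\left(e^{-\Phi_0/2-3\eta\gamma^2m/8}+\varepsilon^{\eta^2m^2}\right).\tag{10}$$

Choose $\gamma=\lceil C_1\sqrt{m\log d}\,\rceil$ with $C_1$ large. Then choose $\varepsilon=d^{-C_2}$, with $C_2$ so large that the second term in (10) is smaller than the first. Equations (9) and (10) prove the claim with $F_0=\Phi_0/2+\eta\gamma^2m/5$.

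For type (I), take $X'=K^{-1}/\gamma$, and let $Y'$ be $\gamma(I+K^t)$ followed by $N'-m$ zero rows. Integrate out the last $N'-m$ rows of $B$. This gives (5) with $h=r$, and with $\omega$ replaced by a function of $A$. By Jensen's inequality, that function lies between $\exp(-d\|AK^{-1}/\gamma\|^2/2)$ and $1$.

The same comparison now applies with $\mathcal V=1$ and an additional error $O(dm)$ in the free energies. The second term in (10) is absent, because $BA$ has rank at most $r$. We choose $\gamma=d$. Q.E.D.

The last lemma enlarges the shape. It is a finite-sample form of the block reduction by which [1] removes the rank of the true matrix.

**Lemma 6** *Let $X',Y'$ be data for the shape $(M',N',H')$, and let $u\ge1$. Let $L\ge M'+N'+H'+u+\|X'\|+\|Y'\|$ be a large integer, and put $\mu=L^{C_3}$ for a large absolute integer $C_3$. For the shape $(M'+u,N'+u,H'+u)$, put*

$$X=\begin{pmatrix}I_u&0\\0&X'\end{pmatrix},\qquad Y=\begin{pmatrix}(\mu+1)I_u&0\\0&Y'\end{pmatrix}.$$

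*Then $F(X,Y)=F(X',Y')+c+O(1)$, where, for fixed $L$, the number $c$ does not depend on $Y'$.*

Proof.
Fix the first $u$ rows of $B$, and rotate the hidden space so that they become $(B_{11}\ \ 0)$. This preserves the measure of the other variables. Divide $A$ and $B$ into the corresponding blocks, and put $U=B_{21}A_{11}+B_{22}A_{21}$. The function
$$\mathcal E=\|Y-BAX\|^2+\|w\|^2-u(2\mu+1)$$
equals $\mathcal E_1+\mathcal E_2$, where

$$\mathcal E_1=\|\mu I-B_{11}A_{11}\|^2+\|A_{11}-B_{11}^t\|^2+\|U\|^2+\|B_{11}A_{12}X'\|^2+\|A_{12}\|^2+\|A_{21}\|^2,$$

$$\mathcal E_2=\|Y'-(B_{22}A_{22}+B_{21}A_{12})X'\|^2+\|A_{22}\|^2+\|B_{22}\|^2+\|B_{21}\|^2.$$

Consider the point with $A_{11}=B_{11}=\sqrt\mu\,I$ and all other blocks zero. There $\mathcal E\le L^2$, and a small ball around it gives $\int e^{-\mathcal E/2}dw\ge e^{-O(L^2\log\mu)}$. On the other hand, $\|w\|^2\le\mathcal E+3u\mu$, so

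$$\int e^{-\mathcal E/4}dw\le\int e^{-\mathcal E/(4\mu)}dw\le e^{O(L^2\log\mu)}.$$

Thus $\{\mathcal E\le L^6\}$ has posterior probability at least $1/2$. So does the larger set

$$\mathcal G=\{\mathcal E_1\le L^6\}\cap\{\|A_{22}\|^2+\|B_{22}\|^2\le L^6\}.$$

On $\mathcal G$, we have $\|B_{11}\|=O(\sqrt{L\mu})$. Therefore $A_{11}^{-1}=(B_{11}A_{11})^{-1}B_{11}$ has operator norm $O(\sqrt{L/\mu})$, and
$$\|B_{21}\|=\|(U-B_{22}A_{21})A_{11}^{-1}\|\le L^{O(1)}\mu^{-1/2}.$$
For large $C_3$, deleting $B_{21}$ from $\mathcal E_2$ changes it by at most 1.

Change variables from $B_{21}$ to $U$, with Jacobian $|\det A_{11}|^{-N'}$. Up to a bounded factor, the integral over $\mathcal G$ becomes a product. The first factor does not involve $Y'$. The second is the integral defining $Z(X',Y')$, restricted to $\|A_{22}\|^2+\|B_{22}\|^2\le L^6$. By (1), this restriction keeps at least half of its value. Q.E.D.

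### 3.4 Proof of Main Theorem

(1) Append the $M$ samples $(\tau e_j,0)$. This multiplies the likelihood by $\exp(-\tau^2\|BA\|^2/2)$. By Equation (1), an inverse polynomial $\tau$ changes $Z$ by a relative amount at most $\delta$, and the posterior by at most $\delta$ in total variation. So we may assume $S\succeq\tau^2I$. Choose a polynomial $p$ by Lemma 3(iii).

We first restrict $t$. Since $\|G\|^2\le\operatorname{tr}S$ on the support of $\varphi$,

$$\exp\big(-\tfrac p2e^{t_1}\operatorname{tr}S\big)\int\varphi\ \le\ J(t)\ \le\ \int\varphi.$$

Under $\rho$, we have $e^{t_1}\le\|\Xi\|^2$. So $e^{t_1}\le2pq$ with probability at least $1/2$, and $e^{t_1}>R$ with probability at most $2^{pq/2}e^{-R/4}$. Hence the set $e^{t_1}>R$ carries at most a fraction
$$2\exp(p^2q\operatorname{tr}S)\,2^{pq/2}e^{-R/4}$$
of $\int\rho J$. We choose a polynomial $R$ that makes this at most $\delta$, and restrict to the convex set $t_1\le\log R$.

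For such $t$, the function $\varphi_t$ is regular at $G=0$ with a polynomial parameter. Indeed, it is at least $e^{-\operatorname{poly}}$ on $\|G\|\le\tau/2$, is at most $e^{\operatorname{poly}}$, and has polynomially bounded support. By Lemmas 2 and 3(ii), we can estimate $J(t)$ and sample $G$ given $t$.

The restricted function $\rho J$ is regular at $(-1,-2,\dots,-k)$ with a polynomial parameter. It is at least $e^{-\operatorname{poly}}$ within distance $1/4$ of this point, and at most $\exp(\operatorname{poly}-\frac12\sum|t_i|)$ everywhere. Apply Lemma 2 a second time, using the estimates of $J$ as function values. This estimates $Z_p$, and hence $Z$. It also samples $t$.

Now sample $G$ given $t$, and put $Q=(GG^t)^{-1}-T$. By Lemma 3(i) and (iii), the law of $Q$ is within $O(\delta)$ of its posterior law. Put $A=OQ^{1/2}$, where $O$ is a uniformly random $H\times M$ matrix with orthonormal columns. Draw $B$ from its Gaussian conditional law given $A$.

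After rescaling $\delta$, this solves (a) and (c). By Equation (1), averaging polynomially many truncated samples solves (b).

(2) Apply Lemma 4, and choose $C$ so that $\ell^C\ge2m$. Put

$$u=\min\{H-r,N-m\},\qquad N'=N-u,\qquad H'=H-u.$$

Either $H'=r$ and $N'\ge m$, or $H'>r$ and $N'=m$. Define $M'$ as in the corresponding type of Lemma 5. In both cases $M'+u\le H+2m\le M$.

Apply Lemma 5 with $d=M+N$. Then apply Lemma 6, with the same polynomial $L$, to the outputs $Y'$ and $0$. This defines $Y^1$ and $Y^0$. Set the remaining $M-M'-u$ input coordinates to zero, which does not change $Z$. The constant $c$ cancels, and

$$F(X,Y^1)-F(X,Y^0)=F(X',Y')-F(X',0)+O(1).$$

Since $m>2\ell$ is large, the claim follows.

(3) Given a formula, choose a shape in the sequence, of size $\operatorname{poly}(\ell)$, to which part (2) applies. Two calls to an algorithm for (a) then decide satisfiability.

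For (b), put $Y^s=(1-s)Y^0+sY^1$, and let $E_s$ be the posterior expectation for $Y^s$. Then

$$F(X,Y^1)-F(X,Y^0)=\int_0^1\big\langle Y^1-Y^0,\ Y^s-E_s[BA]X\big\rangle\,ds.$$

The function $\langle Y^1-Y^0,E_s[BA]X\rangle$ is nondecreasing, because its derivative is a variance. It is polynomially bounded by Equation (1). A Riemann sum with polynomially many terms therefore gives the difference within 1. So an efficient algorithm for (b) decides satisfiability too. Finally, an algorithm for (c) gives one for (b), as above. Q.E.D.

## 4 Discussion and Conclusion

We have located the width at which Bayesian reduced rank regression with a Gaussian prior becomes tractable. Three consequences concern learning theory.

First, the learning coefficient does not determine the computational cost. When the true rank is zero, the coefficient $\lambda$ of [1] is symmetric in $M$, $N$ and $H$. The shapes $(2k,4k,3k)$ and $(4k,2k,3k)$ thus have the same $\lambda$, and it is smaller than the regular value $MN/2$. The first family is tractable and the second is NP-hard.

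Second, singularities can make integration hard where optimization is easy. If $N\le H<M$, the model contains every linear map, and the posterior mode is obtained by convex regression with a nuclear norm penalty. The hardness comes from the factor $\varepsilon^{j^2}$ in (7). Its exponent is the increase of the quadratic in the list of poles in [1], when the rank of $B$ moves $j$ steps from the minimizer. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no Monte Carlo method is both efficient and accurate for all data on the shapes of part (3).

Third, marginal likelihoods of models with $H>M$ can be compared at any sample size with a guaranteed error. Other variances of the noise and of the two layers reduce to our case by rescaling $X$ and $Y$. So the same is true for comparisons of these hyperparameters.

The results have limits. The polynomial in part (1) has a high degree and depends on the norms of the data, and we do not prove that the usual Gibbs or Langevin samplers mix rapidly. The hardness concerns worst-case data, not data drawn from the prior. We also leave undecided the shapes with $H\le M$ in which $N$, $H$ or $M-H$ is smaller than every power of $M+N$, including $H=M$ itself.
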